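\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\T}{\intercal}
\newcommand{\rs}{\varrho^*}
\newcommand{\rh}{\widehat{\varrho}_n}
\newcommand{\ah}{\widehat{\alpha}_n}
\newcommand{\Ch}{\widehat{C}_{1,n}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\tp}{\widetilde{\pi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Inference for treatment regimes with latent states:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In chronic illness, the health state that should guide treatment is often
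unobserved. Xu, Laber, Staicu and Severus (2020) estimate the value of a
treatment regime by fitting a hidden Markov model and inserting the fitted
state probabilities into a linear Bellman equation. Their main theorem gives a
Gaussian limit for this estimator over a finite class of regimes. We show that
the theorem is false as stated: under its hypotheses the variance can differ
from the stated one, and the limit need not be Gaussian. We then give a short
proof of a corrected theorem, which provides a joint Gaussian limit and, when
the variance is positive, valid studentization. The corrected theorem assumes
a regular likelihood, places the differentiability condition on the whole
estimating function, and adds continuity and moment conditions. Its proof
consists of one algebraic identity and one elementary lemma, and uses no
empirical process theory or general theorem on $Z$-estimators.
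\end{abstract}

\noindent{\it Keywords:} hidden Markov model; treatment regime; two-step estimation

\section{Introduction}

Treatment regimes formalize clinical care as a sequence of rules that turn
what is known about a patient into a recommendation
\citep{murphy2003,robins2004}. Regimes are compared through their values, that
is, the mean cumulative utilities they produce. When care has no fixed end and
the patient's state is observed and Markov, values can be estimated from a
Bellman equation \citep{bradtke1996,ertefaie2018,luckett2020}. Limit theory
that is uniform over infinite classes of regimes has been obtained by
bracketing \citep{luckett2020} and, for adaptively collected data, by chaining
\citep{ganesaraman2026}. When part of the state is hidden, its conditional
distribution given the history can take its place \citep{monahan1982}.
\citet{xu2020}, hereafter XLSS, estimate this distribution by maximum
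likelihood and solve the Bellman equation at the estimated states. Their main
inferential result, Theorem 5.2, asserts that the estimated discounted values
of finitely many regimes are jointly asymptotically normal with a specified
covariance, and that the studentized values are asymptotically standard normal.

We give a short proof of a corrected form of that theorem. The original form
cannot be proved, because a model with two latent states and two visits
satisfies its hypotheses and contradicts both conclusions. In a variant of the
model the limit is not Gaussian, so the hypotheses must change along with the
covariance. The corrected theorem concerns the same estimator and the same
target, for any finite class of regimes and any reference distribution. It
allows a random number of visits and a misspecified value model. It requires
dominated differentiability of the whole estimating function at the true
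parameter, whereas XLSS differentiate only the utility term. It also requires
continuity and moment conditions, on the estimating function and on the
likelihood, that XLSS do not state.

XLSS appeal to Donsker classes, $Z$-estimation theory, and limit theorems for
hidden Markov likelihoods. (We rely on their main text and have not seen their
supplement.) The simplest earlier route to the corrected limit that we know is
the theory of two-step estimators
\citep[Section 6]{topel1985,newey1994}, and our covariance has the form found
there. In the treatment of Newey and McFadden, one first proves that both steps
are consistent, then expands the stacked equations using continuous
differentiability on a neighborhood, and finally inverts a partitioned
Jacobian. Here the second equation is affine, so its error is given by an exact
identity. One lemma on sample averages controls both sides of that identity,
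the likelihood equation, and the variance estimator. The second step therefore
needs no preliminary consistency proof, no compact parameter set, no stacking,
and no derivative away from the true parameter. The ingredients are classical
and are credited where they appear. Our contributions are this shorter
arrangement and the counterexamples. The only limit theorems we take as given
are the law of large numbers and the central limit theorem for i.i.d.\ vectors,
along with the usual rules for limits and integrals.

In Section 2, we fix notation and state the lemma. In Section 3, we describe
the estimator and the claim made by XLSS. In Section 4, we state the corrected
theorem and two extensions. In Section 5, we present the counterexamples, and
Section 6 concludes. Appendix I contains the whole proof of the corrected
theorem, and Appendix II contains the remaining proofs.

\section{Setup and preliminary results}

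We observe $n$ independent copies of a trajectory
$Z=\{(T^j,A^j,X^j)\}_{j=1}^J$. Superscripts index visits: $T^j$ is the time,
$A^j$ is a treatment from a finite set, and $X^j$ is a vector of measurements.
The number of visits $J$ may be random, and $P(J\ge2)>0$. Let $H^j$ be the
history available just before $A^j$ is chosen. A latent Markov process $M(t)$
with finitely many states drives the measurements, under a model indexed by
$\varrho\in\mathcal{P}\subset\mathbb{R}^m$ with true value $\rs$. Write
$b^j(H^j,\varrho)$ for the conditional distribution of $M(T^j)$ given $H^j$,
and define the state
\[
S^j(\varrho)\triangleq\big(b^j(H^j,\varrho),X^j\big)\in\mathcal{S}.
\]

We suppress $Z$ from the notation. Thus $\Pn f(t_n)$ means
$n^{-1}\sum_i f(Z_i,t_n)$, where $t_n$ may depend on the whole sample. Norms
are Euclidean or operator norms, and all suprema below are taken to be
measurable. The following fact is Lemma 4.3 of \citet{newey1994}; we include
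its proof in Appendix I.

\begin{lemma}\label{lem:plug}
Let $f(t)=f(Z,t)$ be a vector- or matrix-valued function of a Euclidean
parameter. Suppose that $f$ is almost surely continuous at $t^*$ and that
$\E\sup_t\|f(t)\|<\infty$, the supremum being over a neighborhood of $t^*$. If
$t_n\pto t^*$, then $\Pn f(t_n)\pto\E f(t^*)$.
\end{lemma}

\section{Estimation of the value of a regime}

A regime $\pi$ selects treatment $a$ in state $s$ with probability $\pi_a(s)$.
Let $P(a\mid s)$ be the known propensity, $\mathcal{U}(s,a)$ the utility,
$\gamma\in[0,1)$ the discount factor, and
$\phi:\mathcal{S}\to\mathbb{R}^d$ a vector of features. As functions of
$\varrho$, put
\[
w^j\triangleq\frac{\pi_{A^j}\{S^j(\varrho)\}}{P\{A^j\mid S^j(\varrho)\}},\qquad
U^j\triangleq\mathcal{U}\{S^j(\varrho),A^j\},\qquad
\phi^j\triangleq\phi\{S^j(\varrho)\},
\]
and
\begin{equation}\label{eq:GC}
G(\varrho)\triangleq\sum_{j<J}w^jU^j\phi^j,\qquad
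C(\varrho)\triangleq\sum_{j<J}w^j\phi^j(\phi^j-\gamma\phi^{j+1})^\T .
\end{equation}
We display the dependence on $\pi$ only when it is needed. Let $\rh$ be the
maximum likelihood estimator. For the working model $\phi(s)^\T\alpha$ of the
state-value function, the population and sample estimating functions of XLSS
are
\[
\Lambda(\alpha)\triangleq\E\{G(\rs)-C(\rs)\alpha\},\qquad
\widehat\Lambda_n(\alpha)\triangleq\Pn\{G(\rh)-C(\rh)\alpha\}.
\]
This affine form is familiar from least-squares temporal difference learning
\citep{bradtke1996,luckett2020}. Let $\alpha^*$ be a root of $\Lambda$ and
$\ah$ an approximate root of $\widehat\Lambda_n$. Given a reference
distribution $R$ on $\mathcal{S}$, put $r\triangleq\int\phi\,dR$. As in XLSS,
the target and its estimator are
\[
V(\pi)\triangleq r^\T\alpha^*(\pi),\qquad
\widehat V_n(\pi)\triangleq r^\T\ah(\pi).
\]
Define $C_1\triangleq\E C(\rs)$, $\Ch\triangleq\Pn C(\rh)$, and
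$\psi(\varrho)\triangleq G(\varrho)-C(\varrho)\alpha^*$. Subtracting
$\widehat\Lambda_n(\ah)$ from $\widehat\Lambda_n(\alpha^*)$ gives the identity
on which our proof rests:
\begin{equation}\label{eq:id}
\Ch(\ah-\alpha^*)=\Pn\psi(\rh)-\widehat\Lambda_n(\ah).
\end{equation}

The smoothness hypothesis of XLSS, their (C8), concerns $G$ alone. It says
that, for each history and treatment, replacing $\rs$ by $\rh$ changes
$w^jU^j\phi^j$ by $W^j(\rh-\rs)+o_p(n^{-1/2})$, where $W^j$ is an integrable
matrix. Let $I$ be the Fisher information of one trajectory, let $\psi^j_\pi$
be the $j$th summand of $\psi_\pi(\rs)$, and put
\[
C_2(\pi,\tp)\triangleq\E\sum_{j<J}\psi^j_\pi(\psi^j_{\tp})^\T,\qquad
C_3(\pi)\triangleq\E\sum_{j<J}W^j_\pi .
\]
Their Theorem 5.2 asserts that, over a finite class $\Pi$, the process
$\sqrt n(\widehat V_n-V)$ has a centered Gaussian limit with covariance
\begin{equation}\label{eq:printed}
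r^\T C_1^{-1}(\pi)\big\{C_2(\pi,\tp)+C_3(\pi)I^{-1}C_3^\T(\tp)\big\}
C_1^{-\T}(\tp)\,r .
\end{equation}
It also asserts that studentizing by the sample version of \eqref{eq:printed}
gives a standard normal limit.

\section{Theoretical properties}

Throughout, $N\subset\mathcal{P}$ is a fixed closed ball of positive radius
centered at $\rs$.

\subsection{Asymptotic properties of the latent-state estimator}

Let $\ell(\varrho)$ be the log likelihood of one trajectory, with gradient
$\dot\ell$ and Hessian $\ddot\ell$. We use three conditions.
\begin{itemize}
\item[(L1)] $\mathcal{P}$ is compact, $\rs$ lies in its interior, and no other
point of $\mathcal{P}$ gives the same distribution of $Z$.
\item[(L2)] $\ell$ is continuous on $\mathcal{P}$ and twice continuously
differentiable on $N$, with
$\E\sup_{\mathcal{P}}\{\ell(\varrho)-\ell(\rs)\}<\infty$ and
$\E\sup_N(\|\dot\ell\|^2+\|\ddot\ell\|)<\infty$.
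\item[(L3)] $\E\dot\ell(\rs)=0$, and
$I=\E\{\dot\ell(\rs)\dot\ell(\rs)^\T\}=-\E\ddot\ell(\rs)$ is positive definite.
\end{itemize}
These are the classical conditions for a regular likelihood. They correspond to
(B2), (B7) and (B8) of XLSS, with the labels of the latent states fixed and the
usual domination conditions and score identities added. Because patients are
independent, the arguments of \citet{wald1949} and \citet{cramer1946} apply
directly, and recurrence of the latent chain plays no part.

\begin{lemma}\label{lem:mle}
Under (L1)--(L3), $\rh-\rs=I^{-1}\Pn\dot\ell(\rs)+o_p(n^{-1/2})$.
\end{lemma}

\subsection{Asymptotic properties for discounted utility}

We impose the following for each $\pi\in\Pi$. The labels (C1)--(C7) are those
of XLSS, with unused conditions and clauses omitted.
\begin{itemize}
\item[(C1)] $\Lambda(\alpha^*)=0$.
\item[(C2)] $\widehat\Lambda_n(\ah)=o_p(n^{-1/2})$.
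\item[(C5)] There is $c>0$ such that, at $\rs$,
$\omega^\T\E\{w^j\phi^j(\phi^j-\gamma\phi^{j+1})^\T\mid J>j\}\,\omega
\ge c\|\omega\|^2$ for all $\omega$ and all $j$ with $P(J>j)>0$.
\item[(C6)] $\mathcal{S}$ is compact, $\phi$ is continuous, and $J<\infty$
almost surely.
\item[(C7)] The propensities are bounded away from zero.
\item[(R1)] Almost surely, $S^j$, $w^j$ and $U^j$ are continuous in $\varrho$
at $\rs$. The variable $F\triangleq\sum_{j<J}(1+\sup_N|U^j|)$ satisfies
$\E F^2<\infty$.
\item[(R2)] Almost surely, $\psi$ is differentiable at $\rs$, with derivative
$\dot\psi$, and $\|\psi(\varrho)-\psi(\rs)\|\le L\|\varrho-\rs\|$ on $N$, where
$\E L<\infty$.
\end{itemize}
In (C5) we read the expectation of XLSS as one over patients whose $j$th
transition is observed. The conditioning is immaterial when $J$ is independent
of the states and treatments, and (C5) is used only to invert $C_1$.

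Condition (R1) is an addition. Its moment bound holds if the utility is bounded
and $\E J^2<\infty$. Some such bound is needed, since $J<\infty$ does not by
itself make the expectations in \eqref{eq:printed} finite. Condition (R2)
replaces (C8). It applies to $G-C\alpha^*$ in place of $G$, and the bound $L$
allows expansions for individual patients to be averaged. Section 5 shows that
(C8) would not suffice.

Put $D\triangleq\E\dot\psi$ and
\[
\xi\triangleq\psi(\rs)+DI^{-1}\dot\ell(\rs).
\]
To estimate the variance, let
$\widehat\psi_n(\varrho)\triangleq G(\varrho)-C(\varrho)\ah$ and
$\widehat I_n\triangleq-\Pn\ddot\ell(\rh)$. As $\psi$ need not be
differentiable at $\rh$, we estimate $D$ by finite differences
\citep[cf.][Section 7]{newey1994}. With $e_k$ the $k$th coordinate vector,
define
\begin{align*}
\widehat D_ne_k&\triangleq\sqrt n\,\Pn\big\{\widehat\psi_n(\rh+e_k/\sqrt n)
-\widehat\psi_n(\rh)\big\},\qquad k=1,\dots,m,\\
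\widehat\sigma_n^2&\triangleq\Pn\Big[r^\T\Ch^{-1}\big\{\widehat\psi_n(\rh)
+\widehat D_n\widehat I_n^{-1}\dot\ell(\rh)\big\}\Big]^2 .
\end{align*}
These are well defined with probability tending to one, and may be set
arbitrarily otherwise.

\begin{theorem}\label{thm:main}
Let $\Pi$ be finite, and suppose that (L1)--(L3), (C1), (C2), (C5)--(C7), (R1)
and (R2) hold. Then, as $n\to\infty$:
\begin{enumerate}
\item $\sqrt n\{\widehat V_n(\pi)-V(\pi)\}$ converges in distribution, jointly
over $\pi\in\Pi$, to a centered Gaussian process with covariance
\begin{equation}\label{eq:true}
\Sigma(\pi,\tp)\triangleq r^\T C_1^{-1}(\pi)\,
\E(\xi_\pi\xi_{\tp}^\T)\,C_1^{-\T}(\tp)\,r;
\end{equation}
\item $\widehat\sigma_n^2(\pi)\pto\Sigma(\pi,\pi)$, and if $\Sigma(\pi,\pi)>0$
then
$\sqrt n\{\widehat V_n(\pi)-V(\pi)\}/\widehat\sigma_n(\pi)
\rightsquigarrow\mathcal{N}(0,1)$.
\end{enumerate}
Part 2 also holds if $r$ is replaced in $\widehat\sigma_n^2$ by a consistent
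estimator.
\end{theorem}

\begin{remark}
Put $C_4\triangleq\E\{\psi(\rs)\dot\ell(\rs)^\T\}$. Multiplying out gives
\begin{align*}
\E(\xi_\pi\xi_{\tp}^\T)={}&\E\{\psi_\pi(\rs)\psi_{\tp}(\rs)^\T\}
+D(\pi)I^{-1}D^\T(\tp)\\
&+C_4(\pi)I^{-1}D^\T(\tp)+D(\pi)I^{-1}C_4^\T(\tp).
\end{align*}
Thus \eqref{eq:printed} omits the products of terms from different visits, the
contribution of $C(\varrho)\alpha^*$ to $D$, and the covariance between the two
steps. Theorem \ref{thm:main} yields the limit stated by XLSS exactly when
these omissions have no net effect on \eqref{eq:true}. This is so, for example,
if the products from different visits have mean zero, $D=C_3$, and
$C_4(\pi)I^{-1}D^\T(\tp)=0$ for all $\pi,\tp$.
\end{remark}

\begin{remark}
Consistency, the subject of Theorem 5.1 of XLSS, does not need (R2). Under the
other conditions, Lemma \ref{lem:plug} gives $\Ch\pto C_1$ and
$\Pn\psi(\rh)\pto0$, so $\ah\pto\alpha^*$ by \eqref{eq:id}. If $\widehat\pi_n$
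maximizes $\widehat V_n$ up to $o_p(1)$, then
$|\widehat V_n(\widehat\pi_n)-\max_\Pi V|\le\max_\Pi|\widehat V_n-V|+o_p(1)\pto0$.
\end{remark}

\subsection{Asymptotic properties for average utility}

For average utility, XLSS use the same construction with \eqref{eq:GC}
replaced by
\begin{equation}\label{eq:ave}
G(\varrho)=\sum_{j<J}w^jU^j\binom{1}{\phi^j},\qquad
C(\varrho)=\sum_{j<J}w^j\binom{1}{\phi^j}\binom{1}{\phi^j-\phi^{j+1}}^{\!\T}.
\end{equation}
The average utility under the working model is the first coordinate of
$\alpha^*$, so we take $r=e_1$. The analogues of (C1), (C2) and (C5) are their
(D4), (D5) and (D8). We obtain the following counterpart of their
Corollary 5.1.

\begin{corollary}\label{cor:ave}
Theorem \ref{thm:main} holds for \eqref{eq:ave} and $r=e_1$, with (C5) imposed
on the summands of the matrix $C$ in \eqref{eq:ave}.
\end{corollary}

\subsection{Deterministic regimes}

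A regime that thresholds the state probabilities makes $\psi$ jump as $\varrho$
varies, and (R2) may then fail. For such regimes one can use a condition of the
kind introduced by \citet{huber1967} and \citet{randles1982}.
\begin{itemize}
\item[(R2$'$)] The map $\varrho\mapsto\E\psi(\varrho)$ is differentiable at
$\rs$. There is a constant $\kappa$ such that
$\E\sup_{\varrho,\varrho'\in B}\|\psi(\varrho)-\psi(\varrho')\|
\le\kappa\operatorname{diam}B$ for every ball $B\subset N$.
\end{itemize}
This condition permits bounded jumps, provided that the chance of a jump inside
$B$ is $O(\operatorname{diam}B)$.

\begin{corollary}\label{cor:det}
Theorem \ref{thm:main} and Corollary \ref{cor:ave} hold with (R2$'$) in place
of (R2), where $D$ is now the derivative of $\E\psi(\varrho)$ at $\rs$.
\end{corollary}

\section{Counterexamples}

Let $M(t)\in\{-1,1\}$ change sign at rate $(\log2)/2$ under each of two
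treatments, and let $\E M(0)=1/2$. Then $\E\{M(t+1)\mid M(t)\}=M(t)/2$. Visits
occur at times $0,1,2,\dots$, and the first $J=2$ are recorded. Treatments are
assigned by independent fair coins. The class $\Pi$ contains only this
assignment rule, so $w^j=1$. The measurement $X^1$ is an independent fair sign.
For $j\ge2$, given the past and $M(T^j)$, the measurement $X^j$ equals
$x\in\{-1,1\}$ with probability
\[
\{1+\varrho\,x\,M(T^j)\}/2,\qquad \varrho\in[1/4,3/4],\quad\rs=1/2 .
\]
We encode the state probabilities by $Y^j\triangleq\E\{M(T^j)\mid H^j\}$, so
that $s=(y,x)\in[-1,1]\times\{-1,1\}$. The reference distribution $R$ is that
of the initial state.

\begin{proposition}\label{prop:ex}
Each of the following specifications satisfies conditions (A1), (B1)--(B9) and
(C1)--(C8) of XLSS, as well as (L1)--(L3) and (R1).
\begin{enumerate}
\item Let $\phi(s)=\mathcal{U}(s,a)=y$ and $\gamma\in(0,1)$. The linear value
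model is correct, and the variance \eqref{eq:printed} is positive for every
choice of $C_3$. Yet the exact root satisfies $P(\widehat V_n=V)\to1$.
\item Let $\phi(s)=\min(y,2/3)$, $\mathcal{U}(s,a)=y-2/3$ and $\gamma=1/10$.
Then $\sqrt n(\widehat V_n-V)\rightsquigarrow\tau\max(\zeta,0)$, where $\tau>0$
and $\zeta$ is standard normal.
\end{enumerate}
\end{proposition}

The first specification contradicts both parts of Theorem 5.2 of XLSS, and
shows that redefining $C_3$ cannot repair the formula. In it, the error from
estimating $\varrho$ cancels the sampling error of the Bellman equation
exactly. This is an extreme case of the variance reduction described by
\citet{pierce1982}. The second specification shows that no covariance formula
can repair the theorem under its original hypotheses.

\section{Conclusions}

Under the conditions of Section 4, the large-sample theory of the latent-state
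value estimator follows from identity \eqref{eq:id} and Lemma \ref{lem:plug}.
The correct variance treats each patient's trajectory as one observation, and
accounts for the use of that trajectory in both steps. We do not claim that our
moment conditions are the weakest possible. We have also not treated the
infinite classes of regimes in Section 5.4 of XLSS, which would require an
argument that is uniform in $\pi$.

\section*{Appendix I: Proof of the corrected theorem}

\begin{proof}[Proof of Lemma \ref{lem:plug}]
Let $\Delta_\delta\triangleq\sup_{\|t-t^*\|\le\delta}\|f(t)-f(t^*)\|$. By
dominated convergence, $\E\Delta_\delta\to0$ as $\delta\downarrow0$. By
Markov's inequality, for $\eta>0$,
\[
P\{\|\Pn f(t_n)-\Pn f(t^*)\|>\eta\}\le P(\|t_n-t^*\|>\delta)+\E\Delta_\delta/\eta .
\]
Let $n\to\infty$ and then $\delta\downarrow0$, and apply the law of large
numbers to $\Pn f(t^*)$.
\end{proof}

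\begin{proof}[Proof of Lemma \ref{lem:mle}]
For $\varrho\ne\rs$, Jensen's inequality and (L1) give
$\E\{\ell(\varrho)-\ell(\rs)\}<0$. By (L2) and monotone convergence, $\varrho$
has an open neighborhood $B$ in $\mathcal{P}$ with
$\E\sup_B\{\ell-\ell(\rs)\}<0$. The law of large numbers then gives
$P(\rh\in B)\to0$. Finitely many such $B$ cover
$\{\varrho\in\mathcal{P}:\|\varrho-\rs\|\ge\delta\}$, so $\rh\pto\rs$. Hence,
with probability tending to one,
\[
0=\Pn\dot\ell(\rh)=\Pn\dot\ell(\rs)
+\Big[\Pn\int_0^1\ddot\ell\{\rs+u(\rh-\rs)\}\,du\Big](\rh-\rs).
\]
The matrix in brackets converges in probability to $-I$ by
Lemma \ref{lem:plug}, and $\Pn\dot\ell(\rs)=O_p(n^{-1/2})$ by (L3). Solving for
$\rh-\rs$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\pi$. By (C6), (C7) and (R1), the functions $G$ and $C$ are almost surely
continuous at $\rs$, and are bounded on $N$ by a constant multiple of $F$.
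Multiplying (C5) by $P(J>j)$ and summing over $j$ gives
$\omega^\T C_1\omega\ge c\,\E(J-1)\|\omega\|^2$, so $C_1$ is invertible.

By (R2), the quotient
\[
q(\varrho)\triangleq
\frac{\psi(\varrho)-\psi(\rs)-\dot\psi\cdot(\varrho-\rs)}{\|\varrho-\rs\|},
\qquad q(\rs)\triangleq0,
\]
is almost surely continuous at $\rs$. It is bounded on $N$ by $2L$, because
$\|\dot\psi\|\le L$. Let $\varrho_n=\rs+O_p(n^{-1/2})$ be any random sequence.
Lemma \ref{lem:plug} gives $\Pn C(\varrho_n)\pto C_1$ and
$\Pn q(\varrho_n)\pto0$. Since $\Pn\dot\psi\pto D$, the second of these limits
yields
\begin{equation}\label{eq:lin}
\Pn\psi(\varrho_n)=\Pn\psi(\rs)+D(\varrho_n-\rs)+o_p(n^{-1/2}).
\end{equation}

\emph{Part 1.} Take $\varrho_n=\rh$, and substitute \eqref{eq:lin},
Lemma \ref{lem:mle} and (C2) into \eqref{eq:id}:
\[
\Ch\,\sqrt n(\ah-\alpha^*)=\sqrt n\,\Pn\xi+o_p(1).
\]
The vector $\xi$ has mean zero by (C1) and (L3), and finite variance by (R1)
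and (L2). As $\Ch\pto C_1$, we obtain $\sqrt n(\ah-\alpha^*)=O_p(1)$ and
\[
\sqrt n\{\widehat V_n(\pi)-V(\pi)\}=\sqrt n\,\Pn\{r^\T C_1^{-1}(\pi)\xi_\pi\}+o_p(1).
\]
The central limit theorem for the finite vector
$\{r^\T C_1^{-1}(\pi)\xi_\pi\}_{\pi\in\Pi}$ proves part 1.

\emph{Part 2.} Put $\varrho_n=\rh+e_k/\sqrt n$. Since
$\widehat\psi_n(\varrho)=\psi(\varrho)-C(\varrho)(\ah-\alpha^*)$,
\[
\widehat D_ne_k=\sqrt n\,\Pn\{\psi(\varrho_n)-\psi(\rh)\}
-\Pn\{C(\varrho_n)-C(\rh)\}\,\sqrt n(\ah-\alpha^*).
\]
The first term is $De_k+o_p(1)$ by \eqref{eq:lin}, applied at $\varrho_n$ and
at $\rh$. The second is $o_p(1)O_p(1)$. Thus $\widehat D_n\pto D$, and
$\widehat I_n\pto I$ by Lemma \ref{lem:plug}. Now
$\widehat\sigma_n^2=\Pn f(t_n)$, where
\[
f(\varrho,\alpha,v,Q)\triangleq
\big[v^\T\{G(\varrho)-C(\varrho)\alpha+Q\dot\ell(\varrho)\}\big]^2,\qquad
t_n\triangleq(\rh,\ah,\Ch^{-\T}r,\widehat D_n\widehat I_n^{-1}).
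\]
We have $t_n\pto t^*\triangleq(\rs,\alpha^*,C_1^{-\T}r,DI^{-1})$, and this
remains true if $r$ is estimated consistently. The function $f$ is almost
surely continuous at $t^*$. Near $t^*$ it is bounded by a multiple of the
integrable variable $F^2+\sup_N\|\dot\ell\|^2$. Lemma \ref{lem:plug} gives
$\widehat\sigma_n^2\pto\E f(t^*)=\Sigma(\pi,\pi)$, and Slutsky's lemma
completes the proof.
\end{proof}

\section*{Appendix II: Proofs of the extensions and counterexamples}

\begin{proof}[Proof of Corollary \ref{cor:ave}]
The form of $G$ and $C$ enters the proof of Theorem \ref{thm:main} only in its
first paragraph, and that paragraph applies to \eqref{eq:ave} without change.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:det}]
Condition (R2) was used only to obtain \eqref{eq:lin}. We derive
\eqref{eq:lin} from (R2$'$) using a grid of fixed size, a device found in
\citet{bickel1975}. Let $f$ be a coordinate of $\psi-\psi(\rs)$, and let
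$\Gn\triangleq\sqrt n(\Pn-\E)$. Because $\E\psi$ is differentiable at $\rs$, it
suffices to show that, for each $K$, the supremum of $|\Gn f(\varrho)|$ over
$\|\varrho-\rs\|\le K/\sqrt n$ is $o_p(1)$.

Fix $\eta>0$. Cover this set by balls $B$ of diameter $\eta/\sqrt n$ that meet
it, using a number of balls that does not depend on $n$. For large $n$ they lie
in $N$. Put $l_B\triangleq\inf_Bf$ and $u_B\triangleq\sup_Bf$. Then
$\sqrt n\,\E(u_B-l_B)\le\kappa\eta$, so
\[
\Gn l_B-\kappa\eta\le\Gn f(\varrho)\le\Gn u_B+\kappa\eta,\qquad\varrho\in B.
\]
Both $|l_B|$ and $|u_B|$ are at most
$\sup\{|f(\varrho)|:\|\varrho-\rs\|\le(K+\eta)/\sqrt n\}$. The second moment of
this supremum tends to zero by (R1) and dominated convergence. By Chebyshev's
inequality, the finitely many variables $\Gn l_B$ and $\Gn u_B$ are therefore
$o_p(1)$. As $\eta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
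For every $\varrho$ we have $Y^1=1/2$ and $\E M(T^2)=1/4$. By Bayes' rule, the
probability that $X^2=x$ and the resulting value of $Y^2$ are
\[
p_\varrho(x)=\frac{4+\varrho x}{8},\qquad
y_\varrho(x)=\frac{1+4\varrho x}{4+\varrho x}.
\]
In particular, $y_{\rs}(1)=2/3$ and $y_{\rs}(-1)=-2/7$. The likelihood of a
trajectory is proportional to $p_\varrho(X^2)$. Let $\mathcal{E}_n$ be the
event that $4\Pn X^2\in[1/4,3/4]$, whose probability tends to one. On this
event $\rh=4\Pn X^2$, so $\sqrt n(\rh-\rs)$ has a centered nondegenerate normal
limit. Also on this event, the empirical distribution of $X^2$ is exactly
$p_{\rh}$, and hence
\begin{equation}\label{eq:exact}
\Pn\,y_{\rh}(X^2)=\sum_{x=\pm1}p_{\rh}(x)\,y_{\rh}(x)=\frac14=\E\,y_{\rs}(X^2).
\end{equation}
In both specifications $r=\phi^1=1/2$. We take $\ah$ to be the exact root on
$\mathcal{E}_n$ and zero otherwise.

\emph{First specification.} Here $G=1/4$ and
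$C(\varrho)=1/4-\gamma y_\varrho(X^2)/2$. By \eqref{eq:exact},
$\Ch=C_1=(2-\gamma)/8$ on $\mathcal{E}_n$, so $\ah=\alpha^*=2/(2-\gamma)$ and
$\widehat V_n=V$ there. Since $\E(Y^{j+1}\mid H^j)=Y^j/2$, the true state-value
function is $\sum_{k\ge0}(\gamma/2)^ky=\alpha^*y$, so the model is correct.
Finally,
\[
\psi(\rs)=\tfrac12\gamma\alpha^*\{y_{\rs}(X^2)-1/4\}
\]
never vanishes. Thus $C_2>0$, and \eqref{eq:printed} is at least
$C_2/(4C_1^2)>0$.

\emph{Second specification.} Here $G=-1/12$ and
$C(\varrho)=1/4-\min\{y_\varrho(X^2),2/3\}/20$. Since $y_\varrho(-1)\le0$ for
all $\varrho\in[1/4,3/4]$, equation \eqref{eq:exact} gives $C_1=19/80$ and, on
$\mathcal{E}_n$,
\[
\Ch-C_1=\frac{p_{\rh}(1)}{20}\max\{y_{\rh}(1)-y_{\rs}(1),0\},\qquad
\widehat V_n-V=\frac{\Ch-C_1}{24\,C_1\Ch}.
\]
The derivative of $y_\varrho(1)$ is $15/(4+\varrho)^2>0$. Hence
$\sqrt n\{y_{\rh}(1)-y_{\rs}(1)\}$ has a centered nondegenerate normal limit,
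and the stated limit follows.

\emph{The hypotheses.} The conditional independence (A1) holds by construction.
The visit times are fixed (B1), and $\rs$ is interior to a compact interval
(B2). Both initial states have positive probability (B3), and all measurement
probabilities are at least $1/8$ (B4). The transition kernel is a
time-homogeneous positive matrix that is continuous in $\varrho$ (B5, B6). The
mean $\varrho/4$ of $X^2$ identifies $\varrho$ (B7). The likelihood is smooth,
with information $1/(16-\varrho^2)$ (B8). For each $j$ there are finitely many
histories, and $b^j$ is smooth in $\varrho$ (B9). The same facts give
(L1)--(L3) and (R1).

Conditions (C1) and (C2) hold in their original form, with $\alpha$ restricted
to $[-3,3]$. Conditions (C3) and (C4) concern maximization over $\Pi$ and are
trivial for a single regime, while (C6) and (C7) are immediate. In both
specifications $\mathcal{U}\phi$ is continuously differentiable in $y$. In the
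second, this is because $\mathcal{U}$ vanishes at the kink of $\phi$. Thus (C8)
holds, even uniformly over histories.

We check (C5) for every $j\ge1$, including visits that are not recorded. We
have $\E\{(Y^j)^2\}\ge1/4$. This is clear for $j=1$, and for $j\ge2$ it follows
from the Cauchy--Schwarz inequality, since $\E(Y^jX^j)=\E\{M(T^j)X^j\}=1/2$. In
the first specification,
\[
\E\{\phi^j(\phi^j-\gamma\phi^{j+1})\}=(1-\gamma/2)\,\E\{(Y^j)^2\}\ge1/8 .
\]
In the second, $2|y|/3\le|\phi(s)|\le1$, so the left side is at least
$1/9-1/10>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel(1975)]{bickel1975}
Bickel, P. J. (1975). One-step Huber estimates in the linear model.
\emph{Journal of the American Statistical Association} 70, 428--434.

\bibitem[Bradtke and Barto(1996)]{bradtke1996}
Bradtke, S. J. and A. G. Barto (1996). Linear least-squares algorithms for
temporal difference learning. \emph{Machine Learning} 22, 33--57.

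\bibitem[Cram\'er(1946)]{cramer1946}
Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton
University Press.

\bibitem[Ertefaie and Strawderman(2018)]{ertefaie2018}
Ertefaie, A. and R. L. Strawderman (2018). Constructing dynamic treatment
regimes over indefinite time horizons. \emph{Biometrika} 105, 963--977.

\bibitem[Ganesaraman and Kosorok(2026)]{ganesaraman2026}
Ganesaraman, A. and M. R. Kosorok (2026). Online V-learning with adaptive
longitudinal data. arXiv:2611.32947.

\bibitem[Huber(1967)]{huber1967}
Huber, P. J. (1967). The behavior of maximum likelihood estimates under
nonstandard conditions. In \emph{Proceedings of the Fifth Berkeley Symposium on
Mathematical Statistics and Probability}, Volume 1, 221--233.

\bibitem[Luckett et~al.(2020)]{luckett2020}
Luckett, D. J., E. B. Laber, A. R. Kahkoska, D. M. Maahs, E. Mayer-Davis, and
M. R. Kosorok (2020). Estimating dynamic treatment regimes in mobile health
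using V-learning. \emph{Journal of the American Statistical Association} 115,
692--706.

\bibitem[Monahan(1982)]{monahan1982}
Monahan, G. E. (1982). A survey of partially observable Markov decision
processes: theory, models, and algorithms. \emph{Management Science} 28, 1--16.

\bibitem[Murphy and Topel(1985)]{topel1985}
Murphy, K. M. and R. H. Topel (1985). Estimation and inference in two-step
econometric models. \emph{Journal of Business and Economic Statistics} 3,
370--379.

\bibitem[Murphy(2003)]{murphy2003}
Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{Journal of the
Royal Statistical Society, Series B} 65, 331--355.

\bibitem[Newey and McFadden(1994)]{newey1994}
Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis
testing. In \emph{Handbook of Econometrics}, Volume 4, 2111--2245. Elsevier.

\bibitem[Pierce(1982)]{pierce1982}
Pierce, D. A. (1982). The asymptotic effect of substituting estimators for
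parameters in certain types of statistics. \emph{Annals of Statistics} 10,
475--478.

\bibitem[Randles(1982)]{randles1982}
Randles, R. H. (1982). On the asymptotic normality of statistics with estimated
parameters. \emph{Annals of Statistics} 10, 462--474.

\bibitem[Robins(2004)]{robins2004}
Robins, J. M. (2004). Optimal structural nested models for optimal sequential
decisions. In \emph{Proceedings of the Second Seattle Symposium in
Biostatistics}, 189--326. Springer.

\bibitem[Wald(1949)]{wald1949}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics} 20, 595--601.

\bibitem[Xu et~al.(2020)]{xu2020}
Xu, Z., E. B. Laber, A.-M. Staicu, and E. Severus (2020). Latent-state models
for precision medicine. arXiv:2005.13001.

\end{thebibliography}

\end{document}
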